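\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[parfill]{parskip}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\Sk}{\mathcal{S}_k}
\newcommand{\gap}{\operatorname{gap}}
\newcommand{\Lin}{\operatorname{Lin}}
\newcommand{\Rem}{\operatorname{Rem}}
\newcommand{\sech}{\operatorname{sech}}

\title{Stationary Points Suffice: Minimax Personalization for\\ Federated Diffusion Generative Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In conditional personalization, a client adapts a shared diffusion model by running a gradient method on a small embedding. Ozkara, Zhou and Diggavi model the embedding by the mixing weight of a symmetric two-component Gaussian mixture in $\mathbb R^d$, and state an error bound with a term $d/(\|\mu_t\|^2n)$. We treat $k$ components, with no separation condition and no lower bound on the weights, and allow $k$ to be polynomially larger than the sample size $n$. At any fixed noise level, \emph{every stationary point} of the empirical DDPM loss has score error of order $k/n$ when $k\le\sqrt n$, and $\sqrt{\log(ek/\sqrt n)/n}$ otherwise. This rate is minimax optimal and independent of $d$, and it extends to an oracle inequality for an inexact backbone. For two components it gives weight error $O(1/(\|\mu_t\|^2n))$. The constants are exponential in the squared norm of the noised means, which is unavoidable for the weight error. In the federated two-component model we reduce the overall score error from $O(d^6/(mn)+1/n)$ to the optimal $O(d/(mn)+1/n)$.
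\end{abstract}

\section{Introduction}

A client in federated learning (FL) usually has too little data to train a diffusion model, but it can fit a few conditioning parameters of a shared one. The SPIRE framework \cite{spire} studies this step in a Gaussian mixture model (GMM). The clients share the means $\pm\mu\in\mathbb R^d$, and each has its own mixing weight $w$. With $\mu_t=e^{-t}\mu$, the main theorem of \cite{spire} states that a gradient method on the DDPM loss at time $t$, given $n$ samples, satisfies
\begin{equation}\label{eq:spire}
\E(\hat w-w)^2\le \frac{w(1-w)}{n}+\frac{d}{4\|\mu_t\|^2n}.
\end{equation}
This bound covers two components and contains the dimension. Its proof, moreover, analyzes a moment estimator that differs from the output of the gradient method (Remark 2). Since the loss need not be convex in the weights, a basic question remains: what does a gradient method on the empirical DDPM loss achieve, especially when there are many components?

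\textbf{Key insight.} The density is linear in the weights, although the score is not. As a result, the derivative of the population loss along the segment from the true weights to any other weights is the integral of a square. We show that the empirical derivative differs from it by a linear process and a remainder of lower order, uniformly over the simplex and in every dimension. A stationary point then behaves like a least squares estimator. Our contributions are as follows.
\begin{itemize}
\item We bound the score error and the weight error of every approximate stationary point, for $k$ components and a possibly misspecified backbone (Theorem~\ref{thm:main}). Projected gradient descent reaches such a point from any initialization in a number of steps polynomial in $n$ and $k$.
\item We prove a matching minimax lower bound. We also show that an exponential factor in our bound is needed, so that \eqref{eq:spire} fails for the gradient method when $\|\mu_t\|$ is large (Theorem~\ref{thm:lower}).
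\item With $m$ clients and unknown $\mu$, we obtain score error $O(d/(mn)+1/n)$ after one round of communication (Theorem~\ref{thm:fed}).
\end{itemize}

\textbf{Personalized FL.} The closest work is \cite{spire}. Wu and Huang \cite{wuhuang} give oracle inequalities for a jointly trained backbone and embeddings, with minimax rates up to logarithms in a structured model. Their bounds contain the suboptimality relative to the \emph{global} minimum of the empirical loss. Ours need only first-order stationarity.

\textbf{Diffusion models for GMMs.} Gradient methods for the means are studied in \cite{shah,tyurin}. Score matching is inefficient for separated modes \cite{koehler}, while the minimizer of the DDPM loss over a long horizon is asymptotically efficient in regular models \cite{chewi}. For two Gaussians, \cite{lutke} bounds the finite-sample weight error of the global minimizer and shows that a long horizon removes the dependence on separation. Also for two components, \cite{dennehy} bounds the weight error by the population loss. Global minimizers of score matching over univariate mixing distributions are analyzed in \cite{ghosh}. These results do not cover stationary points of the empirical loss in the weights of $k$ components.

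\textbf{Aggregation and tools.} Our rate is the convex aggregation rate of Tsybakov \cite{tsybakov}, which least squares attains in regression \cite{lecue}. See \cite{dalalyan,compton} for density estimation with known components. Several ideas in the proofs come from earlier work. Monotonicity of the population loss along segments is a general property of proper scoring rules \cite{nau}. Controlling all stationary points through a one-sided gradient inequality follows \cite{loh}. Related comparisons between divergences of Gaussian mixtures appear in \cite{junggao}, which uses Hermite expansions, and in dimension-free form in \cite{leema}. We also use Maurey's sampling argument, the self-bounding step of \cite{rv}, and bases of maximal volume \cite{ak}.

\section{Problem setup: Personalized diffusion models with $k$ components}

\subsection{Setup and background}
Fix $t>0$, and put $\alpha=e^{-t}$ and $\beta=\sqrt{1-\alpha^2}$. A clean sample is $X=\Theta/\alpha+\zeta$, and its noised version is
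\[
Y=\alpha X+\beta Z=\Theta+N,\qquad N=\alpha\zeta+\beta Z .
\]
Here $\Theta,\zeta,Z$ are independent and $\zeta,Z\sim\cN(0,I_d)$, so $N\sim\cN(0,I_d)$. Let $\cM_B$ be the class of densities of such $Y$ with $\|\Theta\|^2\le B$ almost surely. A client holds i.i.d.\ samples $X_1,\dots,X_n$ whose noised density is $q\in\cM_B$.

The \emph{backbone} is a list $p_1,\dots,p_k\in\cM_B$. The \emph{embedding} is a point $w$ of the probability simplex $\Sk$, whose vertices we call $e_1,\dots,e_k$. Together they define $p_w=\sum_aw_ap_a$ and $s_w=\nabla\log p_w$. We do not assume that $q$ is one of the $p_w$.

\begin{example}\label{ex:gmm}
For a GMM with means $\mu_a$, we have $p_a=\cN(\alpha\mu_a,I)$, and $s_w$ is a softmax layer with biases $\log w_a$ and a skip connection. Identifiability of the weights is measured by
\[
\sigma_t=\min\Big\{\Big\|\sum_av_a\alpha\mu_a\Big\|:\ \sum_av_a=0,\ \|v\|=1\Big\}.
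\]
\end{example}

\begin{example}\label{ex:two}
The model of \cite{spire} is the case $k=2$ with means $\pm\mu$. Here $\sigma_t^2=2\|\mu_t\|^2$, and $B$ is a bound on $\|\mu_t\|^2$, as in \cite[Theorem 2]{spire}.
\end{example}

\textbf{Diffusion loss.} As in \cite{spire}, the empirical DDPM loss averages over the samples and integrates over the noise. The loss and the score error are
\[
\hat L(w)=\frac1n\sum_{i=1}^n\E_Z\Big\|s_w(\alpha X_i+\beta Z)+\frac Z\beta\Big\|^2,
\qquad \cE(w)=\E_q\|s_w-\nabla\log q\|^2 .
\]
Since $s_w(y)+y$ and $\nabla\log q(y)+y$ are posterior means, $\cE\le4B$. Put
\[
\gap(w)=\max_{u\in\Sk}\langle\nabla\hat L(w),w-u\rangle .
\]
We call $w$ \emph{stationary} if $\gap(w)=0$. This includes all local minima and all fixed points of projected gradient descent.

\textbf{Rates and constants.} Throughout, $n\ge2$ and $2\le k\le n^A$ for a fixed $A\ge1$. Set
\[
\psi=\begin{cases}k/n,&k\le\sqrt n,\\ \sqrt{\log(ek/\sqrt n)/n},&k>\sqrt n,\end{cases}
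\qquad
\Lambda=\begin{cases}1,&\text{for the backbone of Example~\ref{ex:gmm} with }k=2,\\ \beta^{-2},&\text{otherwise.}\end{cases}
\]
Note that $\min\{k/n,n^{-1/2}\}\le\psi\le k/n$. The symbols $C$ and $1/c$ denote positive quantities at most $\exp(C_0(1+B))$, which may change from line to line. Here $C_0$ depends only on $A$ and on the exponents $r,\epsilon$ when these are present. Nothing is hidden about $d,k,n,t$, the weights or the separation.

\section{Personalized FL using stationary points}

\subsection{Federated training setup}
Algorithm~\ref{alg:pre} learns the backbone of Example~\ref{ex:two} from $m$ clients. Algorithm~\ref{alg:fine} fits an embedding for any backbone, without communication.

\begin{algorithm}[h]
\caption{One-round pre-training for two components}\label{alg:pre}
\begin{algorithmic}[1]
\STATE Client $j$ noises $n$ samples once, and sends $\bar Y_j=\frac1n\sum_iY_{ji}$ and $\Sigma_j=\frac1n\sum_iY_{ji}Y_{ji}^\top-I$.
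\STATE The server stacks $\Sigma=\frac1m\sum_j\Sigma_j$ above the rows $\bar Y_j^\top/\sqrt m$ to form $\mathbf S\in\mathbb R^{(d+m)\times d}$.
\STATE It computes a top right singular vector $v$ of $\mathbf S$.
\STATE It finds $\hat\lambda\in[0,\sqrt B]$ minimizing $J(\lambda)=(\lambda^2-v^\top\Sigma v)^2+\frac1m\sum_j(|\langle\bar Y_j,v\rangle|-\lambda)_+^2$.
\STATE It broadcasts the backbone $\cN(\pm\hat\theta,I)$, where $\hat\theta=\hat\lambda v$.
\end{algorithmic}
\end{algorithm}

\textbf{Algorithm~\ref{alg:pre}.} The matrix $\E\mathbf S$ has rank at most one whatever the clients' weights, so line 3 recovers the direction of the mean. The second term in line 4 keeps $\hat\theta$ long enough to reproduce the clients' means.

\begin{algorithm}[h]
\caption{Personalized fine-tuning}\label{alg:fine}
\begin{algorithmic}[1]
\STATE Download the backbone and choose any $w^0\in\Sk$.
\STATE For $i=1,\dots,K$, let $w^i$ be the Euclidean projection of $w^{i-1}-\nabla\hat L(w^{i-1})/\Gamma$ onto $\Sk$.
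\STATE Return the iterate $\hat w$ with the smallest gap.
\end{algorithmic}
\end{algorithm}

\textbf{Algorithm~\ref{alg:fine}.} Appendix~\ref{app:pgd} gives a step size $1/\Gamma$ for which $K=k^4n^2$ iterations ensure $\E\gap(\hat w)\le C/n$. We use this choice below. Any other optimizer with a small gap has the same guarantees.

\section{Theoretical analysis: learning the mixing weights of GMMs}

\subsection{Overview}
The analysis rests on three lemmas, proved in Appendix~\ref{app:proofs}. For $p,p',q\in\cM_B$, define
\[
g=\frac{p'}p-1,\qquad \cA g=\Delta g+\langle\nabla\log p,\nabla g\rangle,\qquad
Q_j=\E_q\frac{\|\nabla g\|^2}{(1+g)^j},\qquad Q=Q_0 .
\]
Thus $Q_2=\E_q\|\nabla\log p'-\nabla\log p\|^2$. We mostly take $p=p_u$ for a fixed $u\in\Sk$ and $p'=p_w$, and then write $g_w$ and $Q_j(w)$. For a function $h$ of $(X,Z)$, let $Ph=\E h$ and $\bar P_nh=\frac1n\sum_i\E_Zh(X_i,Z)$. We write $\|\cdot\|_r$ for the $L^r$ norm of a random variable. Functions on $\mathbb R^d$ are evaluated at $Y\sim q$.

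\begin{lemma}[Derivative along a segment]\label{lem:radial}
With $g=g_w$, let $\Psi_w=(1+g)^{-2}\cA g-(1+g)^{-3}\|\nabla g\|^2$. Then
\[
\tfrac12\langle\nabla\hat L(w),w-u\rangle=\bar P_n\Psi_w,\qquad
P\Psi_w\ge Q_3(w)-\sqrt{Q_4(w)\,\cE(u)} .
\]
\end{lemma}

The ratio $1+g$ need not be bounded above or below. The next lemma shows that the $Q_j$ are nevertheless equivalent. Let $G=|g|+\|\nabla g\|+|\cA g|$. Let $D_l$ be the difference between the moment tensors $\E\Theta^{\otimes l}$ of $p'$ and $p$, with the Frobenius norm.

\begin{lemma}[Dimension-free comparisons]\label{lem:norm}
Let $r\ge2$, $0<\epsilon<1$ and $j\in\{0,\dots,4\}$.
\begin{enumerate}
\item[(a)] We have $\|(1+g)^{-1}\|_r+\|G\|_r\le C$, and
\[
\|G\|_r\le CQ^{(1-\epsilon)/2},\qquad \|G\|_r\le C\sum_{l\ge1}l(2r)^{l/2}\frac{\|D_l\|}{\sqrt{l!}} .
\]
\item[(b)] $cQ\le Q_j\le CQ$ and $|Q_j-Q|\le CQ^{5/4}$.
\item[(c)] $\|D_1\|^2/(1+B)\le\chi^2(p'\|p)\le C\,\E_p\|\nabla g\|^2$.
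\item[(d)] If $p$ and $p'$ are mixtures of the same two Gaussians in $\cM_B$, then $\|G\|_2^2\le CQ$.
\end{enumerate}
\end{lemma}

\textbf{Sampling error.} Write $(\bar P_n-P)\Psi_w=\Lin(w)+\Rem(w)$, where $\Lin(w)=(\bar P_n-P)\cA g_w$ is linear in $w-u$. With suprema over $\Sk$ and $0/0=0$, let
\[
V_0=\sup_w\frac{|\Lin(w)|}{\sqrt{Q(w)}},\qquad
V=\sup_w\frac{|\Lin(w)|}{\sqrt{Q(w)+\psi}},\qquad
W=\sup_w\frac{|\Rem(w)|}{Q(w)+\psi}.
\]

\begin{lemma}[Uniform fluctuations]\label{lem:fluct}
\leavevmode
\begin{enumerate}
\item[(a)] $\|W\|_r+\|\sup_w|\Lin(w)|\|_r\le Cn^{-1/8}$ for every $r\ge2$.
\item[(b)] $\E V^2\le C\Lambda\psi$.
\item[(c)] If $q=p_u$, then $\E V_0^2\le(B+\alpha^2/\beta^2)(k-1)/n$.
\end{enumerate}
\end{lemma}

\subsection{Theoretical results}
We first treat fine-tuning for a given backbone, then its optimality, and finally the two-step federated procedure.

\begin{theorem}\label{thm:main}
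Let $\hat w\in\Sk$ be any measurable function of the sample.
\begin{enumerate}
\item[(i)] For every backbone and every $q\in\cM_B$,
\[
\E\,\cE(\hat w)+\E\,\chi^2(p_{\hat w}\|q)\le C\Big(\min_{u\in\Sk}\cE(u)+\Lambda\psi+\E\gap(\hat w)\Big).
\]
\item[(ii)] In Example~\ref{ex:gmm}, let $q=p_{w^*}$, and let $\hat w$ be stationary or the output of Algorithm~\ref{alg:fine}. Then
\[
\E\|\hat w-w^*\|^2\le\frac{C\Lambda\psi}{\sigma_t^2}.
\]
In Example~\ref{ex:two}, this reads $\E(\hat w_1-w_1^*)^2\le C/(\|\mu_t\|^2n)$.
\item[(iii)] If $q=p_{w^*}$ and $\hat w$ is stationary, then
\[
\E\,\cE(\hat w)\le\Big(B+\frac1{e^{2t}-1}\Big)\frac{k-1}{n}+Cn^{-1/40}\Lambda\psi .
\]
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(i) Let $u$ minimize $\cE$. Lemma~\ref{lem:radial} gives, for all $w$ at once,
\begin{equation}\label{eq:basic}
\tfrac12\langle\nabla\hat L(w),w-u\rangle\ge Q_3-\sqrt{Q_4\,\cE(u)}-|\Lin(w)|-W(Q+\psi).
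\end{equation}
By Lemma~\ref{lem:norm}, we have $Q_3\ge c_1Q$ for some $c_1\ge c$, as well as $Q_4\le CQ$ and $Q+\psi\le C$. Hence
\begin{align*}
\sqrt{Q_4\,\cE(u)}&\le\tfrac{c_1}4Q+C\cE(u),\\
|\Lin(w)|&\le\tfrac{c_1}4(Q+\psi)+CV^2,\\
W(Q+\psi)&\le\tfrac{c_1}4(Q+\psi)+CW^8 .
\end{align*}
The last line follows by separating the cases $W\le c_1/4$ and $W>c_1/4$. Since $\cE(w)\le2Q_2+2\cE(u)\le CQ+2\cE(u)$, we obtain
\begin{equation}\label{eq:offset}
c\,\cE(w)\le\langle\nabla\hat L(w),w-u\rangle+C\big(\cE(u)+\psi+V^2+W^8\big)\qquad\text{for all }w\in\Sk .
\end{equation}
The inner product is at most $\gap(w)$. Lemma~\ref{lem:fluct} gives $\E V^2\le C\Lambda\psi$ and $\E W^8\le C/n\le C\psi$, which proves the bound on $\E\,\cE(\hat w)$. Lemma~\ref{lem:norm}(b,c) with $p=q$ gives $\chi^2(p_w\|q)\le C\cE(w)$.

(ii) For the pair $p=q$, $p'=p_{\hat w}$, we have $\sigma_t^2\|\hat w-w^*\|^2\le\|D_1\|^2\le(1+B)\chi^2(p_{\hat w}\|q)$. Apply (i).

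(iii) Take $u=w^*$ and evaluate the $Q_j$ at $\hat w$. Stationarity and \eqref{eq:basic} give
\begin{equation}\label{eq:stat}
Q_3\le|\Lin(\hat w)|+W(Q+\psi).
\end{equation}
Lemma~\ref{lem:fluct}(a) then yields $\|Q\|_r\le Cn^{-1/8}$. So $\omega=Q^{1/4}+W$ satisfies $\|\omega\|_r\le Cn^{-1/32}$ for every $r$. By \eqref{eq:stat} and Lemma~\ref{lem:norm}(b), $Q\le V_0\sqrt Q+C\omega(Q+\psi)$. Using $V_0\sqrt Q\le(V_0^2+Q)/2$ and Lemma~\ref{lem:norm}(b) again,
\[
\cE(\hat w)=Q_2\le V_0^2+C\omega(Q+\psi).
\]
Part (i) gives $\E(Q+\psi)\le C\Lambda\psi$. Markov's inequality with $r=320$ gives $\E[\omega\mathbf 1\{\omega>n^{-1/40}\}]\le Cn^{-2}$. Hence $\E[\omega(Q+\psi)]\le Cn^{-1/40}\Lambda\psi$, and Lemma~\ref{lem:fluct}(c) finishes the proof.
\end{proof}

\textbf{Remark 1.} Part (ii) removes the factor $d$ from \eqref{eq:spire}, uniformly in $t$ and in $w^*_1\in[0,1]$. The client can also avoid the exponential dependence on $B$ by choosing the noise level. For means of any size, $e^t=\max\{2,\max_a\|\mu_a\|\}$ allows $B=1$ and gives $\Lambda\le4/3$, so $C$ depends only on $A$. In Example~\ref{ex:two}, the weight error is then at most an absolute constant times $(1+\|\mu\|^{-2})/n$.

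\begin{theorem}\label{thm:lower}
\leavevmode
\begin{enumerate}
\item[(i)] Let the means in Example~\ref{ex:gmm} be orthonormal, so that $B=1$ and $\sigma_t=\alpha$. Let $q=p_{w^*}$. Every estimator $\hat w\in\Sk$ based on the clean samples satisfies
\[
\sup_{w^*}\E\|\hat w-w^*\|^2\ge c\psi,\qquad \sup_{w^*}\E\,\cE(\hat w)\ge c\alpha^2\psi .
\]
\item[(ii)] In Example~\ref{ex:two}, let $d=1$, $w_1^*=1/2$ and $B=\mu_t^2\ge1$. There is an absolute constant $c_0>0$ such that every sequence of stationary points satisfies
\[
\liminf_{n\to\infty}\ n\,\E(\hat w_1-w_1^*)^2\ge c_0\exp(\alpha^2B/2).
\]
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
(i) The clean densities lie in $\cM_1$, and for weights $w,w'$ they have $\|D_l\|=\|w-w'\|$ for all $l\ge1$. By Lemma~\ref{lem:norm}(a) with $q=p$, their $\chi^2$ divergence, and hence their KL divergence, is at most $C\|w-w'\|^2$. If $k$ is below an absolute constant, two points at distance $c/\sqrt n$ give the first claim.

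For larger $k$ we use the usual packing. Put $s=\min\{\lfloor(k-1)/8\rfloor,\lceil1/\psi\rceil\}$. By the sparse Varshamov--Gilbert lemma \cite{rh}, there is a set of vectors $z\in\{0,1\}^{k-1}$, each with $s$ ones, whose pairwise Hamming distances are at least $s/2$ and whose log-cardinality is at least $\frac s8\log(1+\frac{k-1}{2s})$. Take the weights $(\eta z,1-s\eta)$, where $\eta^2=c'\log(ek/s)/n$.

If $k\le\sqrt n$, then $s\asymp k$. If $k>\sqrt n$, then $s\asymp1/\psi$ and $\log(ek/s)\asymp n\psi^2$. In both cases $s\eta\le1$ for small $c'$, and $s\eta^2\asymp c'\psi$. The squared distances are at least $s\eta^2/2$, and the KL divergences for $n$ samples are at most $Cc's\log(ek/s)$. Fano's inequality gives the first claim. The second follows because $\cE(\hat w)\ge c\sigma_t^2\|\hat w-w^*\|^2$ by Lemma~\ref{lem:norm}(b,c).

(ii) Let $R=\sqrt B$, $u=w^*$ and $h(y)=2\tanh(Ry)$. Then $g_w=(w_1-\frac12)h$, and
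\[
T(y):=\cA h(y)=-2R\sech^2(Ry)\,\big(R\tanh(Ry)+y\big).
\]
Put $\bar T(x)=\E_ZT(x+\beta Z)$. By formula \eqref{eq:stein} of the appendix, the derivative of $\hat L$ in $w_1$ at $\frac12$ is $\frac2n\sum_i\bar T(\alpha X_i)$, which has mean zero. The second derivative there tends to $2\E_qh'^2$, and the third is bounded near $\frac12$ uniformly in the data. By Theorem~\ref{thm:main}, $\hat w_1\to\frac12$ in probability. A Taylor expansion, the central limit theorem and Fatou's lemma show that the $\liminf$ is at least
\[
v:=\E\,\bar T(\alpha X)^2\big/(\E_qh'^2)^2 .
\]
Let $\tau(a)=\E_{\cN(a,\alpha^2)}\bar T=\E_{\cN(a,1)}T$. With $\phi$ the standard normal density,
\[
\tau(a)=-4Re^{-a^2/2}\int_0^\infty\sech^2(z)\Big(\tanh z+\frac z{R^2}\Big)\sinh\Big(\frac{az}R\Big)\phi\Big(\frac zR\Big)\,dz .
\]
For $R\ge1$ and $R/2\le a\le R$, the integral lies between two positive absolute constants. Integration by parts gives $\E_qh'^2=-\E_q[hT]=2|\tau(R)|$. Since $\bar T$ is odd, $\E\,\bar T(\alpha X)^2=\E_{\cN(R,\alpha^2)}\bar T^2$. By Cauchy--Schwarz, this is at least $\tau(a)^2e^{-(R-a)^2/\alpha^2}$. Therefore
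\[
v\ge c_0\exp\big(R^2-a^2-(R-a)^2/\alpha^2\big).
\]
At $a=R(1-\alpha^2/2)$, the exponent is $R^2(3\alpha^2-\alpha^4)/4\ge\alpha^2B/2$.
\end{proof}

\textbf{Remark 2.} For fixed $t$, Theorem~\ref{thm:main}(ii) is thus optimal in $n$ and $k$, and its constant must be exponential in $B$. Part (ii) is a fixed-time instance of the inefficiency described in \cite{koehler,lutke}. It shows that \eqref{eq:spire} fails for stationary points when $B$ is large. The proof in \cite{spire} drops a factor $\tanh'$ inside the expectation in the first-order condition, which turns that condition into moment matching. So \eqref{eq:spire} is a valid bound for the moment estimator, but not in general for the gradient method.

\begin{theorem}\label{thm:fed}
Let $m$ clients follow Example~\ref{ex:two}, with $\|\mu_t\|^2\le B$ and arbitrary weights in $[0,1]$. Each client uses $n$ samples in Algorithm~\ref{alg:pre} and $n$ further samples in Algorithm~\ref{alg:fine}. Their final score errors $\cE_j$ satisfy
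\[
\frac1m\sum_{j=1}^m\E\,\cE_j\le C\Big(\frac d{mn}+\frac1n\Big).
\]
Each individual client, including a new one, has $\E\,\cE_j\le C\|\mu_t\|^{-2}\big(d/(mn)+1/n\big)$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:fed}]
Since $\cE_j\le4B$, assume $d\le mn$. Write $\theta=\mu_t$, and let $a_j\theta$ be the noised mean of client $j$, so that $|a_j|\le1$. Then $\E\mathbf S=z\theta^\top$ with $z=(\theta,a/\sqrt m)$. Put $\delta=\|\mathbf S-\E\mathbf S\|_{\rm op}$. The vectors $Y_{ji}$ are independent, with sub-Gaussian norm $O(\sqrt{1+B})$. The standard net bounds \cite[Chapter 4]{vershynin}, applied to the two blocks of $\mathbf S$, give
\[
\E\delta^2\le C\frac d{mn}+C\frac{m+d}{mn}\le C\Big(\frac d{mn}+\frac1n\Big).
\]
Choose the sign of $v$ so that $b=\langle\theta,v\rangle\ge0$. The second singular value of $\mathbf S$ is at most $\delta$, so
\begin{equation}\label{eq:dir}
\|z\|\,\|\theta-bv\|=\|(\E\mathbf S)(I-vv^\top)\|_{\rm op}\le2\delta .
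\end{equation}
Also $J(\hat\lambda)\le J(b)\le\|(\mathbf S-\E\mathbf S)v\|^2\le\delta^2$. Hence $|\hat\lambda^2-b^2|\le2\delta$, and
\[
\|\hat\theta\hat\theta^\top-\theta\theta^\top\|_F\le2\delta+2\|\theta\|\|\theta-bv\|\le6\delta .
\]
Let $a_j'\hat\lambda$, with $|a_j'|\le1$, be the projection of $\langle\bar Y_j,v\rangle$ onto $[-\hat\lambda,\hat\lambda]$. Pass from $a_j'\hat\theta$ to $\langle\bar Y_j,v\rangle v$, then to $a_jbv$, then to $a_j\theta$. In root mean square over $j$, these steps cost at most $\sqrt{J(\hat\lambda)}$, $\delta$ and $2\delta$, the last by \eqref{eq:dir}. Thus $\frac1m\sum_j\|a_j'\hat\theta-a_j\theta\|^2\le16\delta^2$.

Compare the mixtures with parameters $(a_j,\theta)$ and $(a_j',\hat\theta)$. Every moment tensor of either is a tensor product of its first two moment tensors. Telescoping gives $\|D_l\|\le l(1+B)^{l/2}(\|D_1\|+\|D_2\|)$. By Lemma~\ref{lem:norm}(a,b), the smallest score error available to client $j$ is at most $C(\|a_j'\hat\theta-a_j\theta\|^2+\delta^2)$. Apply Theorem~\ref{thm:main}(i) conditionally on the pre-training data, with $\Lambda\psi\le2/n$, and average over $j$.

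For the last claim, note that
\[
2\|\hat\theta\hat\theta^\top-\theta\theta^\top\|_F^2\ge\|\hat\theta-\theta\|^2\|\hat\theta+\theta\|^2\ge\|\hat\theta-\theta\|^2\|\theta\|^2 ,
\]
and repeat the previous paragraph with $a_j'=a_j$.
\end{proof}

\textbf{Remark 3.} The corresponding bound in \cite[Theorem 2]{spire}, which also treats $B$ as a constant, is $O(d^6B^8/(mn\beta^4)+1/n)$. Its proof needs weights bounded away from $0$ and $1$. For fixed $t$ and $B>0$, and $d\le mn$, our average rate is optimal among estimators with values in $\cM_B$. Indeed, by Lemma~\ref{lem:norm}(b,c), the score error controls the squared error of the mean. Estimating a common Gaussian mean costs order $d/(mn)$, and estimating a client's weight costs order $1/n$ even when $\mu$ is known.

\section{Conclusion}
When the embedding is a vector of mixing weights, first-order stationarity of the empirical DDPM loss already implies minimax-optimal personalization in every dimension. Our results need bounded mixing distributions, $k$ at most polynomial in $n$, and the exact expectation over the diffusion noise. The oracle inequality has a leading constant larger than one. The backbone in Theorem~\ref{thm:fed} has two components and is learned spectrally. We leave open an optimal guarantee for learning $k$ shared means by gradient descent.

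\appendix
\section{Proofs and other details}\label{app:proofs}

Ratios of densities in $\cM_B$ and their derivatives grow at most exponentially. This justifies the integrations by parts and the differentiations under the integral sign below, including at the boundary of $\Sk$.

\subsection{Proof of Lemma~\ref{lem:radial}}
We use the standard identities $\E_Z\langle f(Y),Z/\beta\rangle=\E_Z\operatorname{div}f(Y)$ and $\E[Z/\beta\mid Y]=-\nabla\log q(Y)$; see \cite{hyv,vincent}. Along the segment,
\[
s_{u+\lambda(w-u)}=s_u+\frac{\lambda\nabla g}{1+\lambda g},
\]
whose derivative at $\lambda=1$ is $f=\nabla g/(1+g)^2$. Hence
\[
\tfrac12\langle\nabla\hat L(w),w-u\rangle=\bar P_n\langle f,s_w+Z/\beta\rangle=\bar P_n\big[\langle f,s_w\rangle+\operatorname{div}f\big].
\]
Substituting $s_w=s_u+\nabla g/(1+g)$ and $\operatorname{div}f=(1+g)^{-2}\Delta g-2(1+g)^{-3}\|\nabla g\|^2$ gives $\bar P_n\Psi_w$. The expectation is
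\[
\E_q\langle f,s_w-\nabla\log q\rangle=Q_3+\E_q\langle f,s_u-\nabla\log q\rangle ,
\]
and Cauchy--Schwarz finishes the proof. \qed

\subsection{Proof of Lemma~\ref{lem:norm}}
Let $\gamma=\cN(0,I_d)$ have density $\phi$, and write $p=\phi H$ and $p'=\phi H'$. Then $H(y)=\E e^{\langle\Theta,y\rangle-\|\Theta\|^2/2}$. Jensen's inequality gives $\E_\gamma H^s\le e^{s(s-1)B/2}$ for $s\notin(0,1)$. By H\"older's inequality, every product of fixed real powers of $H$, $H'$ and $q/\phi$ has $\gamma$-integral at most $C$. In particular, $\|(1+g)^{-1}\|_r\le C$.

\emph{Part (c).} The first inequality is Cauchy--Schwarz, since the covariance of $p$ is at most $(1+B)I$. The second follows from $\E_pg=0$ and the Poincar\'e inequality $\operatorname{Var}_ph\le e^{4B}\E_p\|\nabla h\|^2$, which holds for all $p\in\cM_B$ in every dimension \cite{bardet}.

\emph{Part (a).} Let $F=H'-H$, let $\cL=\Delta-\langle y,\nabla\rangle$, and let $\bar\theta=\nabla H/H$, so that $\|\bar\theta\|\le\sqrt B$. Direct differentiation gives
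\begin{equation}\label{eq:gF}
g=\frac FH,\qquad\nabla g=\frac{\nabla F-F\bar\theta}H,\qquad
\cA g=\frac{\cL F-\langle\bar\theta,\nabla F\rangle-F(\cL H/H-\|\bar\theta\|^2)}H .
\end{equation}
Let $F_l$ be the Hermite component of $F$ of degree $l$. Then $F_0=0$ and
\[
\delta_l:=\|F_l\|_{L^2(\gamma)}=\frac{\|D_l\|}{\sqrt{l!}}\le\frac{2B^{l/2}}{\sqrt{l!}},\qquad
\cL F_l=-lF_l,\qquad \|\nabla F_l\|_{L^2(\gamma)}=\sqrt l\,\delta_l .
\]
Gaussian hypercontractivity states that $\|h\|_{L^s(\gamma)}\le(s-1)^{l/2}\|h\|_{L^2(\gamma)}$ for polynomials of degree at most $l$ and $s\ge2$. It extends to vector-valued $h$ by the triangle inequality in $L^{s/2}$. Hence
\[
\big\||F|+\|\nabla F\|+|\cL F|\big\|_{L^{2r}(\gamma)}\le3\sum_{l\ge1}l(2r)^{l/2}\delta_l .
\]
Such series are controlled by the following bound, valid for $a\ge1$ and $0<\epsilon\le1$:
\begin{equation}\label{eq:series}
\sum_{l\ge1}a^l\Big(\frac{B^l}{l!}\Big)^{\epsilon/2}
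=\sum_{l\ge1}2^{-l}\Big(\frac{((2a)^{2/\epsilon}B)^l}{l!}\Big)^{\epsilon/2}
\le\exp\big((2a)^{2/\epsilon}B\big).
\end{equation}
The same argument applied to $H-1$ bounds every fixed moment of $\cL H$ by $C$. Now \eqref{eq:gF} and Cauchy--Schwarz give $\|G\|_r\le C\sum_ll(2r)^{l/2}\delta_l\le C$.

Put $\delta=\|F\|_{L^2(\gamma)}$. Since $\delta_l\le\delta^{1-\epsilon}\delta_l^\epsilon$, the bound \eqref{eq:series} also gives $\|G\|_r\le C\delta^{1-\epsilon}$. To compare $\delta$ with $Q_j$, use H\"older's inequality twice in the form $\E[h\omega]\le(\E h)^{1-\epsilon}(\E[h\omega^{1/\epsilon}])^\epsilon$. Each time the second factor is at most $C$, so
\[
\delta^2=\E_p[g^2H]\le C(\E_pg^2)^{1-\epsilon},\qquad
\E_p\|\nabla g\|^2=\E_q\Big[\frac{\|\nabla g\|^2}{(1+g)^j}\cdot\frac{(1+g)^jp}{q}\Big]\le CQ_j^{1-\epsilon}.
\]
Combining these with (c) gives $\|G\|_r\le CQ_j^{(1-\epsilon)^3/2}$. After renaming $\epsilon$,
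\begin{equation}\label{eq:GQ}
\|G\|_r\le CQ_j^{(1-\epsilon)/2},\qquad j=0,\dots,4 .
\end{equation}

\emph{Part (b).} We have $(1+g)^{-j}-1=-g\sum_{i=1}^j(1+g)^{-i}$. By Cauchy--Schwarz and \eqref{eq:GQ} with $\epsilon=1/6$,
\[
|Q_j-Q|\le C\|G\|_6^3\le C\min\{Q,Q_j\}^{5/4}.
\]
Both claims follow, since $Q\le C$.

\emph{Part (d).} Here $D_l=\lambda(\theta_1^{\otimes l}-\theta_2^{\otimes l})$ for a scalar $\lambda$, so $\|D_l\|\le lB^{(l-1)/2}\|D_1\|$. By (a), $\|G\|_4\le C\|D_1\|$. By (c) and H\"older's inequality,
\[
c\|D_1\|^2\le\E_p\|\nabla g\|^2\le\sqrt Q\,\|G\|_4\|p/q\|_4\le C\sqrt Q\,\|D_1\| .
\]
Thus $\|G\|_2\le C\|D_1\|\le C\sqrt Q$. \qed

\subsection{Proof of Lemma~\ref{lem:fluct}}
Give each $X_i$ an independent noise vector $Z_i$, and let $P_n$ be the empirical measure of the pairs. Then $\bar P_nh=\E[P_nh\mid X_1,\dots,X_n]$. By Jensen's inequality, moment bounds for suprema of $P_n-P$ pass to $\bar P_n-P$.

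Let $\xi=s_u(Y)+Z/\beta$, so that $\E_Z\cA h=\E_Z\langle\nabla h,\xi\rangle$. With $\bar\theta(y)=s_u(y)+y$,
\[
\xi=\bar\theta(Y)-\Theta+\frac\alpha\beta N',\qquad N'=\alpha Z-\beta\zeta ,
\]
where $N'$ is standard normal and independent of $(\Theta,Y)$. Hence
\begin{equation}\label{eq:var}
P\langle\nabla h,\xi\rangle^2\le(4B+\alpha^2/\beta^2)\,\E_q\|\nabla h\|^2,\qquad
\|\beta\langle\nabla h,\xi\rangle\|_r\le C\|\nabla h\|_r .
\end{equation}
If $q=p_u$, then $\bar\theta(Y)=\E[\Theta\mid Y]$, and $4B$ can be replaced by $B$.

\textbf{Step 1: reduction to a second-order process.} Define
\[
x_w=\big(g_w,\ \nabla g_w,\ \cA g_w,\ \beta\langle\nabla g_w,\xi\rangle\big).
\]
This is affine in $w$ and vanishes at $w=u$. Write $x_w(i)$ for its value at the $i$th pair. For $x=(x^{(1)},\dots,x^{(4)})$, consider
\[
\Phi_1(x)=x^{(3)}\big((1+x^{(1)})^{-2}-1\big)-\frac{\|x^{(2)}\|^2}{(1+x^{(1)})^3},\qquad
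\Phi_2(x)=(x^{(4)})^2,\qquad\Phi_3(x)=\|x\|^2 .
\]
Then $\Rem(w)=(\bar P_n-P)\Phi_1(x_w)$. We claim that each of these three functions $\Phi$ satisfies
\begin{equation}\label{eq:claim}
\Big\|\sup_w\frac{|(P_n-P)\Phi(x_w)|}{Q(w)+\psi}\Big\|_r\le Cn^{-1/8}.
\end{equation}
Write $U\prec b$ if $\|U\|_r\le Cn^\epsilon b$ for all $r$ and $\epsilon$. This relation is preserved by products, by H\"older's inequality. It is also preserved by maxima over polynomially many variables, by passing to a large $r$. So Lemma~\ref{lem:norm}(a) and \eqref{eq:var} give
\[
M:=\max_{i,a}\max\big\{1,\ \|x_{e_a}(i)\|,\ (1+x^{(1)}_{e_a}(i))^{-1}\big\}\prec1 .
\]
Every $x_w(i)$ lies in the convex set $\{\|x\|\le M,\ 1+x^{(1)}\ge1/M\}$. On this set $\|\nabla\Phi(x)\|\le CM^5\|x\|$, and so
\begin{equation}\label{eq:lip}
|\Phi(x)-\Phi(x')|\le CM^5(\|x\|+\|x'\|)\|x-x'\| .
\end{equation}

\textbf{Step 2: localization.} Fix $\rho$ with $\psi\le\rho^2\le C$, and let $\cK=\{w\in\Sk:Q(w)\le\rho^2\}$. Since $\rho\ge n^{-1/2}$, Lemma~\ref{lem:norm}(a) gives $\|x_w\|\prec\rho$ for each $w\in\cK$, with uniform constants.

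We show that $\{x_w:w\in\cK\}$ lies in the convex hull of at most $2k$ fixed functions $y_j$ with
\[
U:=\max_{i,j}\|y_j(i)\|\prec\min\{1,k\rho\}.
\]
If $k\rho\ge1$, use the $x_{e_a}$. Otherwise choose a basis $(w^j-u)_j$ of the span of $\cK-u$, with $w^j\in\cK$, that has maximal volume. By Cramer's rule, each $w\in\cK$ satisfies $x_w=\sum_jb_jx_{w^j}$ with $|b_j|\le1$. So the functions $\pm kx_{w^j}$ work.

\textbf{Step 3: chaining.} Condition on the pairs, and give $\cK$ the pseudometric $d_\infty(w,w')=\max_i\|x_w(i)-x_{w'}(i)\|$. Write $x_w$ as a convex combination of the $y_j$, and average $s$ independent draws from this combination. At each $i$, the expected distance from the average to $x_w(i)$ is at most $U/\sqrt s$. For $\eta\le U$, take $s=\lceil C(U/\eta)^2\log(2n)\rceil$. By the bounded differences inequality and a union bound, some average is within $\eta/2$ of $x_w(i)$ for all $i$. There are at most $(2k)^s$ averages. Therefore the $\eta$-covering number of $(\cK,d_\infty)$ has logarithm at most $C(U/\eta)^2\log^2(2n)$.

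Put
\[
S^2=\sup_{\cK}P_n\|x_w\|^2,\qquad R_\Phi(\rho)=\sup_{\cK}|(P_n-P)\Phi(x_w)| .
\]
By \eqref{eq:lip}, the $L^2(P_n)$ distance between $\Phi(x_w)$ and $\Phi(x_{w'})$ is at most $CM^5S\,d_\infty(w,w')$. Also $\Phi(x_u)=0$. Dudley's entropy integral, truncated at $\eta=U/\sqrt n$, bounds the conditional $L^r$ norm of the associated Rademacher supremum by $CM^5SUn^{-1/2}\log^2(2n)$. Symmetrization and H\"older's inequality give
\begin{equation}\label{eq:chain}
\|R_\Phi(\rho)\|_r\le Cn^\epsilon\kappa\|S\|_{2r},\qquad \kappa=\frac{\min\{1,k\rho\}}{\sqrt n}.
\end{equation}
We have $\kappa\le n^{-1/6}\rho$. This is immediate if $k\le n^{1/3}$, and otherwise follows from $\rho^2\ge\psi\ge n^{-2/3}$.

Since $S^2\le\sup_{\cK}P\|x_w\|^2+R_{\Phi_3}(\rho)$, the bound \eqref{eq:chain} gives
\[
\|S\|_{2r}^2\le Cn^\epsilon\big(\rho^2+\kappa\|S\|_{2r}\big).
\]
The norm is finite because $S\le M$. Hence $S\prec\rho$, and \eqref{eq:chain} gives $R_\Phi(\rho)\prec n^{-1/6}\rho^2$.

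Finally, let $\rho_j^2=2^j\psi$. Every $w$ has $\rho_j^2/2\le Q(w)+\psi\le\rho_j^2$ for some $j\ge1$, and at most $C\log n$ values of $j$ occur. The supremum in \eqref{eq:claim} is at most the sum of $2R_\Phi(\rho_j)/\rho_j^2$ over these values. This proves \eqref{eq:claim}.

\textbf{Step 4: parts (a) and (c).} The bound on $W$ is \eqref{eq:claim} for $\Phi_1$. Also $\sup_w|\Lin(w)|=\max_a|\Lin(e_a)|\prec n^{-1/2}$, by the Marcinkiewicz--Zygmund inequality and Lemma~\ref{lem:norm}(a). This proves (a).

The span of the $g_w$ has dimension at most $k-1$ and contains no nonzero constant. Take a basis $(h_j)$ that is orthonormal for $\E_q\langle\nabla h,\nabla h'\rangle$. By Cauchy--Schwarz,
\[
\E V_0^2\le\sum_j\E\big((\bar P_n-P)\cA h_j\big)^2\le\frac1n\sum_j\min\big\{P(\cA h_j)^2,\ P\langle\nabla h_j,\xi\rangle^2\big\}.
\]
With \eqref{eq:var}, this proves (c). Since $V\le V_0$, it also proves (b) when $\Lambda=\beta^{-2}$ and $k\le\sqrt n$. For two Gaussian components, Lemma~\ref{lem:norm}(d) gives $P(\cA h_1)^2\le C$, so (b) holds with $\Lambda=1$.

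\textbf{Step 5: part (b) for $k>\sqrt n$.} Let $s=\lceil1/\psi\rceil$ and $\mathcal G=\Sk\cap s^{-1}\mathbb Z^k$. Then
\[
\log(2|\mathcal G|)\le\log2+s\log\big(e(1+k/s)\big)\le C\psi^{-1}\log(ek/\sqrt n)=Cn\psi .
\]
Let $V_{\mathcal G}$ be defined like $V$, with the supremum over $\mathcal G$. Given $w$, let $\tilde w\in\mathcal G$ be the average of $s$ vertices drawn independently from $w$. As $\Lin$ is affine and $Q$ is quadratic, $\E_{\tilde w}\Lin(\tilde w)=\Lin(w)$ and
\[
\E_{\tilde w}Q(\tilde w)\le Q(w)+\max_aQ(e_a)/s\le Q(w)+C\psi .
\]
Jensen's inequality gives $V\le CV_{\mathcal G}$. Now $\Lin(w)=\beta^{-1}(\bar P_n-P)x_w^{(4)}$. Symmetrization and the sub-Gaussian maximal inequality give
\[
\E V_{\mathcal G}^2\le\frac{C\log(2|\mathcal G|)}{\beta^2n}\,\E\sup_w\frac{P_n(x_w^{(4)})^2}{Q(w)+\psi}\le\frac{C\psi}{\beta^2}.
\]
The last step uses \eqref{eq:var} and \eqref{eq:claim} for $\Phi_2$. \qed

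\subsection{Iteration count of Algorithm~\ref{alg:fine}}\label{app:pgd}
Integration by parts, as in the proof of Lemma~\ref{lem:radial}, gives for any $u$
\begin{equation}\label{eq:stein}
\hat L(w)-\hat L(u)=\bar P_n\Big[\frac{2\cA g_w}{1+g_w}-\frac{\|\nabla g_w\|^2}{(1+g_w)^2}\Big].
\end{equation}
Take $u$ uniform, and let $G_a$ be the function $G$ for $g=g_{e_a}$. For a large absolute constant $C_1$, set
\[
\Gamma=C_1k\,\bar P_n\Big[\max_a\max\{1,G_a,(1+g_{e_a})^{-1}\}^8\Big].
\]
This depends only on the backbone and the sample. Differentiating \eqref{eq:stein} twice shows that $\Gamma$ bounds the norm of the Hessian of $\hat L$ along $\Sk$. It also bounds the oscillation of $\hat L$. Lemma~\ref{lem:norm}(a) gives $\E\Gamma\le Ck^2$.

A projected step from $w$ to $w^+$ lowers $\hat L$ by at least $\frac\Gamma2\|w^+-w\|^2$. So one of the $K$ steps has $\|w^+-w\|\le\sqrt{2/K}$. The optimality condition for the projection gives, for all $u'\in\Sk$,
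\[
\langle\nabla\hat L(w^+),w^+-u'\rangle\le\langle\nabla\hat L(w^+)-\nabla\hat L(w)-\Gamma(w^+-w),\,w^+-u'\rangle\le2\sqrt2\,\Gamma\|w^+-w\| .
\]
Hence $\gap(\hat w)\le4\Gamma/\sqrt K$, and $K=k^4n^2$ gives $\E\gap(\hat w)\le C/n$.

\end{document}
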